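# The worst-case convergence radius of simultaneous policy update for stochastic $H_\infty$ control has exact order $n^{-1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simultaneous policy update (SPU) algorithm is studied for $H_\infty$ control of a linear Itô system of order $n$ with state-dependent noise. The generalized algebraic Riccati equation (GARE) is assumed to have a positive semidefinite stabilizing solution. Convergence of SPU has so far been guaranteed on a Kantorovich ball, which shrinks as the equation becomes ill conditioned. Here the policy error is measured by its $H_\infty$ norm in the saddle-point closed loop. If this norm is initially at most $1/(12\sqrt n)$, the unmodified algorithm converges at a doubly exponential rate and every control iterate attains the prescribed attenuation level, whatever the conditioning. The order is exact: for every $n\ge1201$ there is a system on which the algorithm breaks down from a stabilizing policy pair at distance at most $40/\sqrt n$. The convergence result carries over to off-policy reinforcement learning with exact expectations and the usual rank condition. From the same initial region, learning errors of $H_\infty$ norm up to $1/(24\sqrt n)$ are tolerated, and they affect the value matrix only quadratically.

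## 1 Introduction

Policy iteration underlies many reinforcement learning (RL) methods in control, because its evaluation step is a linear equation that can be assembled from measured trajectories. In linear quadratic control it converges from every stabilizing gain (Kleinman, 1968), also under multiplicative noise (Damm & Hinrichsen, 2001). Its robustness to learning errors has been analysed through input-to-state stability (Pang, Bian, & Jiang, 2022).

In $H_\infty$ control the quadratic term of the Riccati equation is indefinite, and Kleinman's iteration can fail. One remedy is to solve a sequence of definite equations. This was done by Lanzon, Feng, Anderson, and Rotkowitz (2008), extended to Itô systems by Feng and Anderson (2010) and Dragan and Ivanov (2011), and turned into learning algorithms by Sun and Jia (2024) and Wang (2026). These methods converge nonlocally but have two nested loops. The SPU algorithm of Wu and Luo (2013) updates both players after a single linear solve, and it coincides with Newton's method.

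Guo, Jiang, and Zhang (2024) extended SPU to Itô systems and gave it a model-free off-policy form. Their Theorems 1 and 3 prove convergence to the stabilizing solution $P^*$ from the ball
$$\|P^0-P^*\|_F\le \frac{2-\sqrt2}{2c_0a_0},\tag{1}$$
which comes from Rall (1974). Here $c_0$ is a Lipschitz constant of the derivative of the Riccati map, and $a_0$ bounds the inverse of that derivative at $P^*$. Their Theorem 4 gives robustness to sufficiently small errors. In their Remark 8 they expect convergence from every stabilizing initial matrix, and they recommend $P^0=0$ for open-loop stable systems.

The later analyses of such updates known to us are also local. Wu, Zhu, and Su (2026) inherit the region of Wu and Luo (2013). Handwerker, Günther, Thömmes, Varga, and Hohmann (2026) argue from the derivative of the iteration at an equilibrium.

This paper determines the worst-case order of the convergence radius of SPU, without changing the algorithm. Throughout, the GARE is assumed to have a stabilizing solution $P^*\succeq0$. The contributions are as follows.

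1) SPU converges whenever the $H_\infty$ norm of the initial policy error is at most $1/(8\sqrt\Lambda)$, where $\Lambda=\min\{2n,\,26+6\log_2\kappa\}$. The number $\kappa\ge1$ bounds a quantity of the type $c_0a_0\|P^0-P^*\|$. Condition (1) requires that quantity to be small, whereas here it enters through a logarithm or not at all. A convergence test that does not involve $P^*$ is also given.

2) The order $\Lambda^{-1/2}$ cannot be improved, even with one control and one disturbance input. In particular, SPU need not converge from a stabilizing initial matrix, nor from $P^0=0$ for a stable system.

3) With exact expectations and a rank condition, the off-policy RL algorithm converges on the same region. From that region, learning errors of order $\Lambda^{-1/2}$ are tolerated if they obey the same bound $\kappa$. This order is exact too. The resulting bound on the value error is quadratic in the learning error, where the earlier bound is linear.

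The proof uses two known ways of bounding an $H_\infty$ norm by a Hankel norm. One is balanced truncation (Glover, 1984; Benner, Damm, & Rodriguez Cruz, 2017). The other is the dyadic estimate for triangular truncation (see Kwapień & Pełczyński, 1970). Viewing a Newton step as the causal part of a product goes back to Wilson (1972). Used directly, these tools give a radius of order $1/\Lambda$. The order $\Lambda^{-1/2}$ comes from a norm that splits the error into a part of small Hankel norm and a part of small $H_\infty$ norm.

Section 2 states the problem. Section 3 treats the model-based algorithm, Section 4 its off-policy form, and Section 5 robustness. Section 6 gives two examples, and Section 7 concludes.

**Notations.** $\mathcal S^n$ is the set of real symmetric $n\times n$ matrices, ordered by $\succeq$. The vectors $e_j$ are coordinate vectors, and $\|\cdot\|_2$ is the Euclidean or spectral norm. $\mathcal L^2$ is the space of adapted processes on $[0,\infty)$ with inner product $\langle y,y'\rangle=\mathbb E\int_0^\infty y^\top y'\,dt$ and finite norm $\|y\|$. The same norm over $[0,T]$ is $\|y\|_T$.

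## 2 Problem formulation and preliminaries

### 2.1 Problem formulation

Consider
$$dx=(Ax+Bu+Ev)\,dt+A_1x\,dW,\qquad z=\begin{bmatrix}Cx\\ Du\end{bmatrix},\tag{2}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $v\in\mathbb R^p$, and $W$ is a scalar Brownian motion. Put $Q=C^\top C$ and $R=D^\top D\succ0$, and fix $\gamma>0$. A pair $(\mathcal A,A_1)$ is called *stable* if $dx=\mathcal Ax\,dt+A_1x\,dW$ is asymptotically mean square stable.

**Problem 1.** Find $u=-Lx$ such that $(A-BL,A_1)$ is stable and the $\mathcal L^2$ gain from $v$ to $z$, with $x(0)=0$, is less than $\gamma$.

### 2.2 Preliminaries on stochastic $H_\infty$ control

Let
$$S=[BR^{-1/2},\ \gamma^{-1}E],\qquad J=\operatorname{diag}(I_m,-I_p),\qquad G=SJS^\top ,$$
and exclude the trivial case $S=0$. The GARE is
$$\mathscr F(P):=A^\top P+PA+A_1^\top PA_1+Q-PGP=0 .\tag{3}$$
A solution $P\in\mathcal S^n$ is *stabilizing* if $(A-GP,A_1)$ is stable.

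**Assumption 1.** Equation (3) has a stabilizing solution $P^*\succeq0$.

A policy pair $u=-Lx$, $v=-Fx$ is represented by the joint gain
$$K=\begin{bmatrix}R^{1/2}L\\-\gamma F\end{bmatrix}.$$
Then $BL+EF=SJK$ and $L^\top RL-\gamma^2F^\top F=K^\top JK$. The gain $K$ is *stabilizing* if $(A-SJK,A_1)$ is stable. The saddle-point pair $(L^*,F^*)$ has gain $K^*=S^\top P^*$. Define
$$\mathscr L_K(X)=(A-SJK)^\top X+X(A-SJK)+A_1^\top XA_1 .$$
Expanding both sides shows that, for all $P\in\mathcal S^n$ and all $K$,
$$\mathscr L_K(P)+Q+K^\top JK=\mathscr F(P)+(K-S^\top P)^\top J(K-S^\top P).\tag{4}$$

Errors will be measured in a *reference system*
$$dx=(\mathcal Ax+Sw)\,dt+A_1x\,dW,\qquad \mathcal A=A-SJK_{\rm r},\tag{5}$$
where $K_{\rm r}$ is stabilizing. Unless stated otherwise, $K_{\rm r}=K^*$. Write $\mathscr L=\mathscr L_{K_{\rm r}}$. Let $x_\xi$ solve (5) with $x(0)=\xi$ and $w=0$, and let $x^w$ solve it with $x(0)=0$ and input $w$. For a matrix $c$ with $n$ columns, set
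$$g(c)=\sup_{\|w\|\le1}\|cx^w\|,\qquad O(c)=-\mathscr L^{-1}(c^\top c),\qquad |c|_\xi=\|cx_\xi\|,\qquad \theta=\|O(I)\|_2 .$$
Thus $g(c)$ is the stochastic $H_\infty$ norm of (5) with output $cx$. It does not depend on the state coordinates.

The following facts are standard. Item (ii) is the stochastic bounded real lemma.

**Lemma 1** (Hinrichsen & Pritchard, 1998; Damm, 2004).

(i) A pair is stable if and only if all its free responses belong to $\mathcal L^2$. For the stable system (5), $\mathscr L$ is invertible on $\mathbb R^{n\times n}$ and $-\xi^\top\mathscr L^{-1}(M)\xi=\langle x_\xi,Mx_\xi\rangle$. If $w\in\mathcal L^2$, then $x^w\in\mathcal L^2$ and $\mathbb E\|x^w(t)\|_2^2\to0$.

(ii) $g(c)<t$ if and only if some $Y\succ0$ satisfies $\mathscr L(Y)+YSS^\top Y+t^{-2}c^\top c\prec0$.

In particular $|c|_\xi^2=\xi^\top O(c)\xi$. Itô's formula for $x^\top O(I)x$ gives $\|x^w\|^2\le2\theta\|S\|_2\|x^w\|\|w\|$. Hence
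$$g(c)\le2\theta\|S\|_2\|c\|_2,\qquad |c|_\xi\le\sqrt\theta\,\|c\|_2\|\xi\|_2 .\tag{6}$$

**Lemma 2** (small gain). Let $d\in\mathbb R^{(m+p)\times n}$ and $g(d)<1$. Then $(\mathcal A-SJd,A_1)$ is stable. Its response $\tilde x$ to the initial state $\xi$ and the input $Sw$ satisfies
$$\|d\tilde x\|\le\frac{|d|_\xi+g(d)\|w\|}{1-g(d)} .$$

*Proof.* The process $\tilde x$ solves (5) with input $w-Jd\tilde x$. By causality,
$$\|d\tilde x\|_T\le|d|_\xi+g(d)(\|w\|+\|d\tilde x\|_T)$$
for every $T$, which gives the bound. That input therefore lies in $\mathcal L^2$, and so does $\tilde x$. Stability follows from Lemma 1(i). ∎

## 3 Model-based SPU algorithm

### 3.1 Model-based SPU algorithm

In the present notation, the algorithm of Guo et al. (2024) reads as follows.

**Algorithm 1.** Choose $K^0$, for instance $K^0=S^\top P^0$ with $P^0\in\mathcal S^n$. For $i=0,1,\dots$:

1. (Policy evaluation) Solve the generalized Lyapunov equation (GLE)
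$$\mathscr L_{K^i}(P^{i+1})+Q+(K^i)^\top JK^i=0 .\tag{7}$$
2. (Policy improvement) Set $K^{i+1}=S^\top P^{i+1}$.

### 3.2 Convergence analysis

We construct a norm in which the quadratic part of the iteration is bounded by an absolute constant. Lemmas 3–5 hold for any reference system. Fix $\kappa\ge1$ and put
$$\mu=2^{-7}\kappa^{-2},\qquad \Lambda=\min\{2n,\ 26+6\log_2\kappa\}=\min\{2n,\ 5+3\log_2(1/\mu)\}.\tag{8}$$
Let
$$\mathcal Y=\{Y\succ0:\ \mathscr L(Y)+YSS^\top Y\preceq0\}.$$
This set is convex and contains $Y_0=O(I)/(\theta\|S\|_2)^2$. Define
$$h_0(c)=\inf\{t>0:\ O(c)\preceq t^2Y\text{ for some }Y\in\mathcal Y\},\qquad r(c)=\inf\{t>0:\ O(c)\preceq t^2Y_0\},$$
$$h=\max\{h_0,\mu r\},\qquad \bar g=\max\{g,\mu r\}.$$
The function $h_0$ plays the role of the Hankel norm. The function $r$ is a norm, and $r(c)\le\theta\|S\|_2\|c\|_2$ because $O(c)\preceq\|c\|_2^2O(I)$.

**Lemma 3.** The functions $h$ and $\bar g$ are norms, $h_0\le g$, and $h\le\bar g\le\Lambda h$.

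The proof is in Appendix A. On $\mathbb R^{(m+p)\times n}$ define
$$\nu(c)=\inf\{\Lambda h(c')+\sqrt\Lambda\,\bar g(c''):\ c=c'+c''\}.$$
By Lemma 3, $\nu\ge\bar g\ge g$, so $\nu$ is a norm. Also $\sqrt\Lambda\,\mu\kappa\le1/20$, since $26+6\log_2\kappa\le40\kappa^2$. Taking $c'=0$ gives
$$\nu(c)\le\max\{\sqrt\Lambda\,g(c),\ 1/20\}\qquad\text{if }\theta\|S\|_2\|c\|_2\le\kappa .\tag{9}$$

The iteration is governed by the bilinear map
$$c\circ d=-S^\top\mathscr L^{-1}(c^\top Jd).$$

**Lemma 4.** For all $c$, $d$ and $\xi$:

(i) $|c\circ d|_\xi\le g(c)\,|d|_\xi$;

(ii) $g(c\circ d)\le g(c)g(d)+g(d\circ c)$;

(iii) $\nu(c\circ d)\le2\nu(c)\nu(d)$.

*Proof.* Let $Z=-\mathscr L^{-1}(c^\top Jd)$, so that $S^\top Z=c\circ d$ and $S^\top Z^\top=d\circ c$. Take $w,w'\in\mathcal L^2$ and $y=x_\xi+x^{w'}$. The expectation of $(x^w)^\top Zy$ vanishes at $t=0$ and as $t\to\infty$. Itô's formula therefore gives
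$$\langle cx^w,Jdy\rangle=\langle w,(c\circ d)y\rangle+\langle(d\circ c)x^w,w'\rangle .$$
Setting $w'=0$ and maximizing over $\|w\|\le1$ gives (i). Setting $\xi=0$ and maximizing over $\|w\|,\|w'\|\le1$ gives (ii).

Item (i) says that $O(c\circ d)\preceq g(c)^2O(d)$. Consequently
$$h(c\circ d)\le g(c)h(d),\qquad r(c\circ d)\le g(c)r(d).\tag{10}$$
For (iii), split $c=c'+c''$ and $d=d'+d''$, and put
$$a'=\Lambda h(c'),\quad a''=\sqrt\Lambda\,\bar g(c''),\quad b'=\Lambda h(d'),\quad b''=\sqrt\Lambda\,\bar g(d'').$$
We bound the three terms of $c\circ d=c\circ d'+c''\circ d''+c'\circ d''$. By (10) and Lemma 3,
$$\Lambda h(c\circ d')\le(a'+a'')b',\qquad \Lambda h(c''\circ d'')\le\Lambda\,\bar g(c'')\,\bar g(d'')=a''b''.$$
For the third term, use (ii) to exchange the factors:
$$g(c'\circ d'')\le g(c')g(d'')+\Lambda h(d''\circ c')\le2a'g(d'').$$
Since also $r(c'\circ d'')\le a'r(d'')$, we get $\sqrt\Lambda\,\bar g(c'\circ d'')\le2a'b''$. The three bounds add up to at most $2(a'+a'')(b'+b'')$. Taking infima proves (iii). ∎

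**Lemma 5.** Let $\bar P\in\mathcal S^n$ solve (3), and suppose that $\nu(K-K_{\rm r})\le1/8$. Then $K$ is stabilizing. Let $P$ solve the GLE for $K$, and put $\delta=K-S^\top\bar P$ and $\delta^+=S^\top(P-\bar P)$. Then
$$\nu(\delta^+)\le4\nu(\delta)^2 .\tag{11}$$
If moreover $K_{\rm r}=S^\top\bar P$, then for every $\xi$,
$$|\delta^+|_\xi\le2\nu(\delta)|\delta|_\xi,\qquad |\xi^\top(P-\bar P)\xi|\le2|\delta|_\xi^2 .\tag{12}$$

*Proof.* Put $d=K-K_{\rm r}$. Since $g(d)\le1/8$, Lemma 2 shows that $K$ is stabilizing. By (4), the matrix $X=P-\bar P$ satisfies
$$\mathscr L_K(X)=-\delta^\top J\delta .\tag{13}$$
Now $\mathscr L_K(X)=\mathscr L(X)-d^\top J\delta^+-(\delta^+)^\top Jd$. Applying $S^\top\mathscr L^{-1}$ to (13) yields
$$\delta^+=\delta\circ\delta-d\circ\delta^+-\delta^+\circ d .\tag{14}$$
Lemma 4(iii) gives $\nu(\delta^+)\le2\nu(\delta)^2+\frac12\nu(\delta^+)$, which is (11).

If $K_{\rm r}=S^\top\bar P$, then $d=\delta$ and $g(\delta^+)\le\nu(\delta)/2$. By (14) and Lemma 4(i),
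$$\tfrac78|\delta^+|_\xi\le\big(g(\delta)+g(\delta^+)\big)|\delta|_\xi\le\tfrac32\nu(\delta)|\delta|_\xi .$$
Finally, (13) gives $\xi^\top X\xi=\langle\delta\tilde x,J\delta\tilde x\rangle$, where $\tilde x$ is the free response under $K$. By Lemma 2 its absolute value is at most $(8/7)^2|\delta|_\xi^2$. ∎

The next lemma shows that gains near $K^*$ yield admissible controllers.

**Lemma 6.** Under Assumption 1, if $g(K-K^*)\le1/8$, then the control part $L$ of $K$ solves Problem 1.

*Proof.* Apply $u=-Lx$ and $v\in\mathcal L^2$ to (2), with $x(0)=\xi$. Then $x$ solves (5) with $w=(w_1,w_2)$, where $w_1=R^{1/2}(L^*-L)x$ and $w_2=\gamma(v+F^*x)$. Since $w_1$ is a block of $-(K-K^*)x$,
$$\|w_1\|_T\le|K-K^*|_\xi+\tfrac18(\|w_1\|_T+\|w_2\|_T).$$
Thus $7\|w_1\|_T\le8|K-K^*|_\xi+\|w_2\|_T$. Itô's formula, (3) and $P^*\succeq0$ give
$$\|z\|_T^2-\gamma^2\|v\|_T^2\le\xi^\top P^*\xi+\|w_1\|_T^2-\|w_2\|_T^2 .$$

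For $v=0$, these inequalities bound $\|w\|_T$ uniformly in $T$. Hence $x\in\mathcal L^2$, and $(A-BL,A_1)$ is stable.

For $\xi=0$, they give $\|z\|^2\le\gamma^2\|v\|^2-\frac{48}{49}\|w_2\|^2$. By (6) and $v=w_2/\gamma-F^*x$, the norm $\|v\|$ is at most a fixed multiple of $\|w_2\|$. So the gain from $v$ to $z$ is less than $\gamma$. ∎

We can now state the main result.

**Theorem 1.** Let Assumption 1 hold. Let $\kappa\ge\max\{1,\ \theta\|S\|_2\|K^0-K^*\|_2\}$, define $\Lambda$ by (8), and suppose that
$$g(K^0-K^*)\le\frac1{8\sqrt\Lambda}.\tag{15}$$
This holds for every $\kappa$ if $g(K^0-K^*)\le1/(12\sqrt n)$. Then Algorithm 1 is well defined, and for all $i\ge0$:

(i) $K^i$ is stabilizing and $g(K^i-K^*)\le\frac14\,2^{-2^i}$;

(ii) $u=-L^ix$ solves Problem 1;

(iii) $\pm(P^{i+1}-P^*)\preceq8\cdot4^{-2^i}\,O(K^0-K^*)$.

In particular, $P^i\to P^*$ and $K^i\to K^*$.

*Proof.* Put $\delta^i=K^i-K^*$. By (9), $\nu(\delta^0)\le1/8$. Lemma 5 with $\bar P=P^*$ shows by induction that $K^i$ is stabilizing and $4\nu(\delta^i)\le2^{-2^i}$. This proves (i), and (ii) follows from Lemma 6. By the first inequality in (12),
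$$|\delta^i|_\xi\le\prod_{j<i}2^{-2^j}\,|\delta^0|_\xi=2\cdot2^{-2^i}|\delta^0|_\xi .$$
The second inequality in (12) now gives (iii). ∎

**Remark 1.** If $K^0=S^\top P^0$, the matrices $P^i$ depend on $S$ and $J$ only through $G$. The proofs of (i) and (iii) work for any factorization $G=SJS^\top$ with $J$ symmetric and $\|J\|_2\le1$, in particular for $S=|G|^{1/2}$ when $G\neq0$. With this choice and $\kappa=1$, (6) shows that (15) holds on the ball $\theta\|G\|_2\|P^0-P^*\|_2\le1/82$. This is the spectral-norm counterpart of (1), with a smaller absolute constant. The improvement is that $\kappa$ may be exponentially large in $g(K^0-K^*)^{-2}$, and is unrestricted within distance $1/(12\sqrt n)$.

Like (1), condition (15) involves the unknown solution. The following tests do not.

**Theorem 2.** Let Assumption 1 hold, let $K^0$ be stabilizing, and take $K_{\rm r}=K^0$. In each of the following cases all gains of Algorithm 1 are stabilizing and $P^i\to P^*$:

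(i) $\theta\|S\|_2\|K^1-K^0\|_2\le\kappa$ and $g(K^1-K^0)\le1/(20\sqrt\Lambda)$ for some $\kappa\ge1$;

(ii) $K^0=0$ and $g(C)\le1/(7\sqrt n)$.

*Proof.* Put $d_0=K^1-K^0$. In case (i), $\nu(d_0)\le1/20$ by (9).

In case (ii), $d_0=S^\top O(C)$. The proof of Lemma 4(i), with $c=d=C$ and the identity in place of $J$, gives $O(d_0)\preceq g(C)^2O(C)$. Hence $h_0(d_0)\le g(C)h_0(C)\le1/(49n)$. Choose $\kappa$ so large that $\mu r(d_0)\le1/(49n)$. Then $\nu(d_0)\le\Lambda h(d_0)\le2/49<1/20$.

By Lemma 4(iii), the map $d\mapsto d_0-d\circ d$ sends the ball $\nu(d)\le1/16$ into itself, with Lipschitz constant at most $1/4$. Let $d$ be its fixed point, and put $\bar P=P^1+\mathscr L^{-1}(d^\top Jd)$. Then $S^\top\bar P=K^0+d$, and (4) gives
$$\mathscr F(\bar P)=\mathscr L(\bar P-P^1)-d^\top Jd=0 .$$
By Lemma 2, $\bar P$ is stabilizing.

The difference $X=\bar P-P^*$ satisfies
$$(A-G\bar P)^\top X+X(A-GP^*)+A_1^\top XA_1=0 .$$
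So $\mathbb E\,\bar x^\top Xx^*$ is constant along free responses $\bar x$ and $x^*$ of the two stable closed loops. It tends to zero, and hence $\bar P=P^*$.

Put $\delta^i=K^i-K^*$, so that $\nu(\delta^0)=\nu(d)\le1/16$. If $\nu(\delta^i)\le1/16$, then $\nu(K^i-K^0)\le1/8$. Lemma 5 then shows that $K^i$ is stabilizing and $\nu(\delta^{i+1})\le4\nu(\delta^i)^2\le\nu(\delta^i)/4$. Thus $K^i\to K^*$, and (13) gives $P^i\to P^*$. ∎

### 3.3 Sharpness of the radius

The next theorem shows that Theorem 1 and Theorem 2(ii) are optimal up to absolute constants. Its proof is in Appendix B.

**Theorem 3.** There is an absolute constant $C_1>1$ with the following property. Let $N\ge400$ be an integer and $n\ge3N+1$. For each item below there is a system of order $n$ that satisfies Assumption 1, has $m=p=1$, $R=\gamma=1$, $A_1=0$ and $Q\succ0$, and for which the GLE defining $P^2$ has no solution.

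(i) The initial gain $K^0=S^\top P^0$ is stabilizing, $P^0\succeq P^*\succ0$, and
$$g(K^0-K^*)\le20/\sqrt N,\qquad \theta\|S\|_2\|K^0-K^*\|_2\le C_1^N .$$

(ii) The matrix $A$ is Hurwitz, $K^0=0$, and $g(C)\le12/\sqrt N$ for $K_{\rm r}=0$.

Let $\rho_n$ be the supremum of all $\rho$ such that Algorithm 1 converges to $P^*$ whenever $g(K^0-K^*)\le\rho$, for every system of order $n$ satisfying Assumption 1. Taking $N=\lfloor(n-1)/3\rfloor\ge n/4$ gives the following.

**Corollary 1.** For $n\ge1201$,
$$\frac1{12\sqrt n}\le\rho_n\le\frac{40}{\sqrt n}.$$

More generally, for given $n$ and $\kappa$, take $N=\min\{\lfloor(n-1)/3\rfloor,\lfloor\log\kappa/\log C_1\rfloor\}$. When $\Lambda$ is large, $N$ is at least a fixed multiple of $\Lambda$. So the order $\Lambda^{-1/2}$ in (15) is exact in both parameters.

**Remark 2.** Replacing $(A,0)$ by $(A-\frac{\sigma^2}2I,\sigma I)$ changes neither $\mathscr F$ nor any $\mathscr L_K$. By Lemma 1(ii), it does not change $g$ either. Hence Theorem 3 also holds with nonzero noise.

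## 4 Model-free off-policy RL algorithm

We recall the regression of Guo et al. (2024). Apply adapted, locally square integrable behavior inputs $u,v$ to (2), and record data on intervals $I_j=[t_j,t_j+\Delta t]$, $j=1,\dots,s$. Let $\mathbb E_j$ be the conditional expectation given the past at time $t_j$.

The *rank condition* requires that the equations
$$\mathbb E_j\int_{I_j}\big(x^\top\Gamma_1x+2u^\top\Gamma_2x+2v^\top\Gamma_3x\big)\,dt=0,\qquad j=1,\dots,s,\tag{16}$$
have only the zero solution in $\mathcal S^n\times\mathbb R^{m\times n}\times\mathbb R^{p\times n}$.

**Algorithm 2.** Choose $(L^0,F^0)$. For $i=0,1,\dots$:

1. Find $\Theta_1\in\mathcal S^n$, $\Theta_2$ and $\Theta_3$ such that, for all $j$,
$$\mathbb E_j\Big\{\big[x^\top\Theta_1x\big]_{t_j}^{t_j+\Delta t}+\int_{I_j}\!\big[x^\top(Q+(K^i)^\top JK^i)x-2(u+L^ix)^\top\Theta_2x-2(v+F^ix)^\top\Theta_3x\big]dt\Big\}=0.\tag{17}$$
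2. Set $P^{i+1}=\Theta_1$, $L^{i+1}=R^{-1}\Theta_2$ and $F^{i+1}=-\gamma^{-2}\Theta_3$.

The matrices $A$, $A_1$, $B$ and $E$ do not appear in this algorithm.

**Theorem 4.** Suppose that the expectations are exact and the rank condition holds. Then Theorems 1 and 2 hold for Algorithm 2. In the examples of Theorem 3, equations (17) have no solution for $i=1$.

*Proof.* We follow the equivalence argument of Guo et al. (2024). By Itô's formula, (17) is (16) with $\Gamma_2=B^\top\Theta_1-\Theta_2$, $\Gamma_3=E^\top\Theta_1-\Theta_3$ and
$$\Gamma_1=\mathscr L_{K^i}(\Theta_1)+Q+(K^i)^\top JK^i+(L^i)^\top\Gamma_2+\Gamma_2^\top L^i+(F^i)^\top\Gamma_3+\Gamma_3^\top F^i .$$
By the rank condition, (17) holds if and only if $\Theta_1$ solves (7), $\Theta_2=B^\top\Theta_1$ and $\Theta_3=E^\top\Theta_1$. The two algorithms therefore coincide step by step. ∎

## 5 Robustness analysis

When the expectations are estimated, the improved gains contain errors. As in Guo et al. (2024), let $\hat P^{i+1}$ be the true value matrix of the current policy pair. All errors of one step are collected in a perturbation $\eta^{i+1}$ of the next gain.

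**Algorithm 3** (inexact SPU). Choose $\hat K^0$. For $i=0,1,\dots$, let $\hat P^{i+1}$ solve (7) for $\hat K^i$, and set $\hat K^{i+1}=S^\top\hat P^{i+1}+\eta^{i+1}$.

**Theorem 5.** Let the system, $\hat K^0$ and $\kappa$ satisfy the hypotheses of Theorem 1. Suppose that, for all $j\ge1$,
$$\theta\|S\|_2\|\eta^j\|_2\le\kappa,\qquad g(\eta^j)\le\frac1{16\sqrt\Lambda}.$$
Then:

(i) every $\hat K^i$ is stabilizing, and its control part solves Problem 1;

(ii) for all $i\ge0$,
$$\|\hat P^{i+1}-P^*\|_2\le2\theta\Big(4^{-i}\|\hat K^0-K^*\|_2+\sum_{j=1}^i4^{j-i}\|\eta^j\|_2\Big)^2;$$

(iii) if $\eta^j\to0$, then $\hat P^i\to P^*$.

The same conclusions hold, with no condition involving $\kappa$, if $g(\hat K^0-K^*)\le1/(12\sqrt n)$ and $g(\eta^j)\le1/(24\sqrt n)$ for all $j$.

*Proof.* Put $\delta^i=\hat K^i-K^*$. By (9), $\nu(\delta^0)\le1/8$ and $\nu(\eta^j)\le1/16$. If $\nu(\delta^i)\le1/8$, then (11) gives $\nu(\delta^{i+1})\le1/16+1/16$. So $\nu(\delta^i)\le1/8$ for all $i$, and Lemmas 5 and 6 give (i).

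By (12), $|\delta^{i+1}|_\xi\le\frac14|\delta^i|_\xi+|\eta^{i+1}|_\xi$. Iterating, and using (6) and the second inequality in (12), gives (ii). Item (iii) follows from (ii).

For the last assertion, fix $i$ and choose $\kappa$ large enough for $\delta^0,\eta^1,\dots,\eta^i$. Since $\Lambda\le2n$, the argument applies up to step $i$. ∎

By (ii),
$$\limsup_i\|\hat P^i-P^*\|_2\le\tfrac{32}9\,\theta\,\limsup_j\|\eta^j\|_2^2 .$$
The order of the error margin is exact. Indeed, start at $\hat K^0=K^*$, let $\eta^1$ be the initial error in Theorem 3(i), and let all later errors vanish. Then $\hat P^3$ does not exist.

## 6 Numerical examples

Both examples have $R=\gamma=1$ and $A_1=0$, and can be checked by hand. Noise can be added as in Remark 2.

**Example 1** (two time scales). For $\lambda\ge100$, let
$$A=\operatorname{diag}(0,-2\lambda),\quad B=e_1,\quad E=\sqrt\lambda\,e_2,\quad Q=\operatorname{diag}(1,3\lambda).$$
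Then $P^*=I$ and $A-GP^*=\operatorname{diag}(-1,-\lambda)$. Since $c_0\ge2\lambda$ and $a_0\ge1/2$, the radius in (1) is less than $0.3/\lambda$.

For $P^0=I+X$, the transfer matrix of (5) gives
$$g(S^\top X)\le\max\{|X_{11}|,|X_{22}|\}+\sqrt\lambda\,|X_{12}|.$$
Theorem 1 applies when the right-hand side is at most $1/17$. This set contains the ball (1). For $\lambda=10^6$ it allows diagonal errors of $0.058$, whereas (1) allows less than $3\times10^{-7}$.

**Example 2** (convergence to a wrong solution). The breakdown in Theorem 3 occurs at specially chosen parameters. Failure from stabilizing initial matrices also occurs on open sets. Let
$$A=\operatorname{diag}(1,-5),\quad B=e_1,\quad E=e_2,\quad Q=\operatorname{diag}(3,16).$$
The stabilizing solution is $P^*=\operatorname{diag}(3,2)$. Take
$$P^0=\begin{bmatrix}2&3\\3&5\end{bmatrix}\succ0,\qquad A-GP^0=\begin{bmatrix}-1&-3\\3&0\end{bmatrix},\qquad Q+P^0GP^0=\begin{bmatrix}-2&-9\\-9&0\end{bmatrix}.$$
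Both $A-GP^0$ and $A-BL^0$ are Hurwitz. Equation (7) gives $P^1=\operatorname{diag}(-1,2)$. This matrix solves (3), so the iteration stays there. But $A-BL^1=\operatorname{diag}(2,-5)$ is unstable.

The derivative $\mathscr F'(P^1)$ has the nonzero eigenvalues $4,-1,-6$. This root therefore attracts Newton's method and persists under small perturbations. The same failure occurs for all nearby initial matrices and coefficients, including small $A_1\ne0$.

## 7 Conclusions

For Itô systems with state-dependent noise and a stabilizing solution $P^*\succeq0$, the worst-case convergence radius of SPU, measured by the $H_\infty$ norm of the policy error, has exact order $\min\{n,1+\log\kappa\}^{-1/2}$. The same order governs the off-policy algorithm with exact, sufficiently rich data, and the tolerance to learning errors. The guarantee remains local, as it must by Theorem 3 and Example 2. The constants have not been optimized, and we have not estimated how many samples are needed to meet the error margin.

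## Appendix

### A Proof of Lemma 3

**Norm properties.** Suppose that $O(c)\preceq t^2Y$ and $O(d)\preceq t'^2Y'$ with $Y,Y'\in\mathcal Y$. Then
$$O(c+d)\preceq(t+t')\Big(\frac{O(c)}t+\frac{O(d)}{t'}\Big)\preceq(t+t')^2\,\frac{tY+t'Y'}{t+t'} .$$
Since $\mathcal Y$ is convex, $h_0$ is a seminorm. So $h$ and $\bar g$ are norms.

If $g(c)<t$, Lemma 1(ii) gives $Y\in\mathcal Y$ with $\mathscr L(t^2Y-O(c))\preceq0$. Hence $O(c)\preceq t^2Y$. This proves $h_0\le g$ and $h\le\bar g$. It remains to prove $g\le\Lambda h$.

**The bound $g\le2nh_0$.** This is the balanced truncation bound of Benner et al. (2017), carried down to order zero. We include a direct proof in the manner of Redmann (2018).

Let $O(c)\preceq t^2Y$ with $Y\in\mathcal Y$, and let $\epsilon>0$. Choose state coordinates in which $O(c)+\epsilon Y=\Sigma$ and $Y=\Sigma^{-1}$, where $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)\succ0$. Then $\sigma_j^2\le t^2+\epsilon$, and
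$$\mathscr L(\Sigma)+c^\top c\preceq0,\qquad \mathscr L(\Sigma^{-1})+\Sigma^{-1}SS^\top\Sigma^{-1}\preceq0 .\tag{18}$$

Let $x=x^w$. Let $y$ be the response to $w$ of the system with the last coordinate deleted, padded by $y_n=0$. Put $f=(\mathcal Ay+Sw)_n$, $q=(A_1y)_n$ and $x_\pm=x\pm y$. Then
$$dx_-=(\mathcal Ax_-+fe_n)\,dt+(A_1x_-+qe_n)\,dW,$$
$$dx_+=(\mathcal Ax_++2Sw-fe_n)\,dt+(A_1x_+-qe_n)\,dW .$$

Consider the drift of $V=x_-^\top\Sigma x_-+\sigma_n^2x_+^\top\Sigma^{-1}x_+$. The terms containing $f$ cancel, because $x_+$ and $x_-$ have the same last coordinate. The terms containing $q$ add up to
$$2\sigma_nq\,(A_1x_--A_1x_+)_n+2\sigma_nq^2=-2\sigma_nq^2\le0 .$$
By (18), the remaining terms are at most $-\|cx_-\|_2^2+4\sigma_n^2\|w\|_2^2$. Since $V\ge0$ and $V(0)=0$, we obtain $\|c(x-y)\|_T\le2\sigma_n\|w\|$ for every $T$.

The truncated system again satisfies (18). To see this, take leading principal blocks and drop the positive semidefinite terms contributed by the last row of $A_1$. The estimate above used only (18), so it can be repeated until no state remains. This gives $g(c)\le2\sum_j\sigma_j\le2n\sqrt{t^2+\epsilon}$. Let $\epsilon\to0$ and $t\to h_0(c)$.

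**The bound $g\le(5+3\log_2(1/\mu))h$.** By homogeneity, assume $h(c)<1$. Then $O:=O(c)$ satisfies $O\preceq Y$ for some $Y\in\mathcal Y$, and $O\preceq\mu^{-2}Y_0$. Write $x=x^w$. For every $Y'\in\mathcal Y$, Itô's formula gives $\mathbb E\,x(\tau)^\top Y'x(\tau)\le\|w\|_\tau^2$. We need three estimates for the causal operator $\mathcal T:w\mapsto cx$.

(a) If $w$ vanishes after time $\tau$, the norm of $cx$ on $[\tau,\infty)$ equals $(\mathbb E\,x(\tau)^\top Ox(\tau))^{1/2}$. It is therefore at most $\|w\|$.

(b) For the same $w$, the norm of $cx$ on $[\tau+t,\infty)$ is at most $\mu^{-1}e^{-t/(2\theta)}\|w\|$. This follows from $Y_0\in\mathcal Y$, $\mathscr L(Y_0)\preceq-Y_0/\theta$ and $O\preceq\mu^{-2}Y_0$.

(c) If $w$ is supported in an interval of length at most $\mu^2\theta$, then $\|cx\|\le\|w\|$. Indeed, $\varphi(t)=\mathbb E\,x(t)^\top Ox(t)+\|cx\|_t^2$ satisfies $\varphi(0)=0$ and
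$$\varphi'=2\mathbb E\,w^\top S^\top Ox\le2\|O^{1/2}S\|_2\,(\mathbb E\|w\|_2^2)^{1/2}\varphi^{1/2}.$$
Since $\|O^{1/2}S\|_2^2\le1/(\mu^2\theta)$, integration and the Cauchy–Schwarz inequality give the claim.

Partition $[0,\infty)$ into intervals of length $2\theta/\mu$. The operator $\mathcal T$ is block lower triangular for the resulting orthogonal decomposition of $\mathcal L^2$. A sum of blocks with disjoint input intervals and disjoint output intervals has norm equal to the supremum of the block norms. So the first subdiagonal has norm at most $1$ by (a). By (b), the other subdiagonals contribute at most
$$\sum_{k\ge1}\mu^{-1}e^{-k/\mu}\le1 .$$

For the diagonal part, bisect every interval $\ell=\lceil1+3\log_2(1/\mu)\rceil$ times. Each round splits off the blocks that map a left half to the adjacent right half. By (a), the blocks of one round have a sum of norm at most $1$. The final intervals have length at most $\mu^2\theta$, so the remaining diagonal has norm at most $1$ by (c). Hence $g(c)\le\ell+3\le5+3\log_2(1/\mu)$. ∎

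### B Proof of Theorem 3

The construction uses $N$ copies of one subsystem on widely separated time scales. Their total $H_\infty$ norm stays bounded, while their contributions to a Newton step add up.

**Step 1: an auxiliary system.** Let $\lambda_j=100^j$, $J=\operatorname{diag}(1,-1)$, and
$$A_0=\begin{bmatrix}-1&1&0\\0&-1&1\\0&0&-1\end{bmatrix},\qquad B_0=A_0[e_2,e_3]=\begin{bmatrix}1&0\\-1&1\\0&-1\end{bmatrix}.$$
Define
$$\hat A=\operatorname{diag}(-1,\lambda_1A_0,\dots,\lambda_NA_0),\qquad S=[B,E]=\begin{bmatrix}[1,\ 0]\\\lambda_1B_0\\\vdots\\\lambda_NB_0\end{bmatrix},\qquad c=[1,e_1^\top,\dots,e_1^\top].$$
If $n>3N+1$, append $-I$ to $\hat A$ and zeros to $S$ and $c$. Write $\hat g$ and $\hat\theta$ for the quantities $g$ and $\theta$ of (5) with $\mathcal A=\hat A$ and $A_1=0$.

With $\phi(s)=s/(s+1)^2$ and $\psi(s)=s/(s+1)^3$,
$$c(sI-\hat A)^{-1}S=\Big[\frac1{s+1}+\sum_j\phi(s/\lambda_j),\ \ \sum_j\psi(s/\lambda_j)\Big].$$
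For $\omega>0$ we have $|\psi(\mathrm i\omega)|\le|\phi(\mathrm i\omega)|\le\min\{\frac12,\omega,\omega^{-1}\}$. At most one of the numbers $\omega/\lambda_j$ lies in $[\frac1{10},10)$. So on the imaginary axis each sum has modulus at most $\frac12+\frac{20}{99}<0.71$, and
$$\hat g(c)\le(1.71^2+0.71^2)^{1/2}<1.9 .\tag{19}$$

**Step 2: the accumulated term.** Let $X$ solve $\hat A^\top X+X\hat A+c^\top c=0$, and put $U=-\hat A^{-1}S$. The first row of $U$ is $[1,0]$, and each of its next $N$ blocks is $-[e_2,e_3]$. Hence $cU=[1,0]$. Since $S=-\hat AU$,
$$S^\top XU+U^\top XS=U^\top c^\top cU=\operatorname{diag}(1,0).$$
Therefore
$$S^\top XU=\begin{bmatrix}1/2&\vartheta\\-\vartheta&0\end{bmatrix},\qquad\vartheta=\int_0^\infty\big(ce^{\hat At}Se_1\big)\big(ce^{\hat At}Ue_2\big)\,dt .\tag{20}$$
The two factors of the integrand are
$$e^{-t}+\sum_j\lambda_j(1-\lambda_jt)e^{-\lambda_jt}\qquad\text{and}\qquad-\frac12\sum_l(\lambda_lt)^2e^{-\lambda_lt}.$$
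Integration gives
$$\vartheta=\sum_{j,l}\chi(\lambda_l/\lambda_j)-\sum_l\frac{\lambda_l^2}{(1+\lambda_l)^3},\qquad\chi(a)=\frac{a^2(2-a)}{(1+a)^4}.$$
Now $\chi(1)=1/16$, $\chi(a)\ge0$ for $a<1$, and $\chi(a)\ge-1/a$ for $a>1$. Thus
$$\vartheta\ge\frac N{16}-\frac N{99}-\frac1{99}\ge\frac N{25}.\tag{21}$$

**Step 3: the system for (i).** By the intermediate value theorem there is $\epsilon\in(0,\vartheta^{-1/2})$ such that $\beta=\epsilon^2\vartheta$ satisfies
$$\beta^2=1-\epsilon+\epsilon^2/2 .\tag{22}$$
By (21), $\epsilon\le5/\sqrt N\le1/4$. Put
$$\delta^0=\begin{bmatrix}\epsilon c\\0\end{bmatrix},\qquad A^*=\hat A+SJ\delta^0 .$$
By (19), $\hat g(\delta^0)\le2\epsilon\le1/2$. Lemma 2 shows that $A^*$ is Hurwitz and that $g(\delta^0)\le4\epsilon\le20/\sqrt N$ for $\mathcal A=A^*$.

Lemma 2 and (6) also give
$$\sqrt\theta\le\sqrt{\hat\theta}\,\big(1+4\hat\theta\|S\|_2\|\delta^0\|_2\big).$$
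Here $\hat\theta$ and $\|\delta^0\|_2=\epsilon\sqrt{N+1}$ are bounded by absolute constants, and $\|S\|_2\le3\cdot100^N$. Hence $\theta\|S\|_2\|\delta^0\|_2\le C_1^N$ for an absolute constant $C_1$.

Let $Y\succ0$ solve $(A^*)^\top Y+YA^*=-I$. For small $\alpha>0$, put
$$P^*=\alpha Y,\qquad A=A^*+GP^*,\qquad Q=\alpha I-\alpha^2YGY\succ0 .$$
Then $P^*$ is a stabilizing solution of (3). Since $cE=0$ and $cB=1+\sum_j\lambda_j>0$, the matrix
$$P^0=P^*+\epsilon\,c^\top c/(cB)\succeq P^*$$
satisfies $K^0-K^*=\delta^0$. Its closed-loop matrix is $\hat A$, which is Hurwitz.

**Step 4: breakdown in (i).** By (13), $P^1-P^*=\epsilon^2X$. So $\delta^1:=K^1-K^*=\epsilon^2S^\top X$, and $A-SJK^1=\hat A+SJ(\delta^0-\delta^1)$. From $\hat AU=-S$, $\delta^0U=\operatorname{diag}(\epsilon,0)$ and (20),
$$(A-SJK^1)U=-SJ\begin{bmatrix}1-\epsilon+\epsilon^2/2&\beta\\-\beta&-1\end{bmatrix}.$$
By (22), the vector $\xi=U[1,-\beta]^\top$ satisfies $(A-SJK^1)\xi=0$ and $\delta^1\xi=[\epsilon-1,-\beta]^\top$.

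If $P^2$ existed, (4) would give $\mathscr L_{K^1}(P^2-P^*)=-(\delta^1)^\top J\delta^1$. The quadratic form of the left-hand side vanishes at $\xi$. That of the right-hand side equals
$$\beta^2-(1-\epsilon)^2=\epsilon-\epsilon^2/2>0 .$$
This contradiction proves (i).

**Step 5: proof of (ii).** Take $A=\hat A$, $K^0=0$ and $Q=\epsilon^2(c^\top c+\sigma I)$, with new parameters $\epsilon$ and $\sigma$. For $\sigma=0$ we have $P^1=\epsilon^2X$, and (20) gives
$$\frac{\det(A-SJK^1)}{\det A}=\det(I+JK^1U)=1+\frac{\epsilon^2}2-\epsilon^4\vartheta^2 .$$
By (21), this is negative at $\epsilon=6/\sqrt N$. Fix $\sigma>0$ so small that the determinant ratio remains negative there and that $\hat g(C)\le2\epsilon$ for all $\epsilon$. The latter is possible by (19). The ratio equals $1$ at $\epsilon=0$, so it vanishes at some $\epsilon\in(0,6/\sqrt N)$. Fix this $\epsilon$.

Then $\hat g(C)\le12/\sqrt N<1$, so $u=0$ solves Problem 1. For Hurwitz $A$ and $A_1=0$, solvability of Problem 1 implies that (3) has a stabilizing solution $P^*\succeq0$ (Doyle, Glover, Khargonekar, & Francis, 1989). Thus Assumption 1 holds.

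Take $\xi\ne0$ with $A\xi=SJK^1\xi$. From $A^\top P^1+P^1A+Q=0$ we get
$$2\xi^\top(K^1)^\top JK^1\xi=-\xi^\top Q\xi .$$
For every candidate $P^2$, the quadratic form at $\xi$ of the left-hand side of (7) therefore equals $\frac12\xi^\top Q\xi>0$. So $P^2$ does not exist. ∎
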